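# A Universal Signature for Associations among a Fixed Number of Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mining without a support threshold begins by replacing each column of a 0/1 matrix with a short signature. We determine which associations survive this step, for any fixed number $t$ of columns and any question whose answer does not depend on the order of the $n$ rows. If some signature scheme, however nonlinear, answers the question with $s$ bits per column, then a linear signature of $\mathrm{poly}(s)\log n$ bits answers it too. This signature is the same for all questions, and the degree of the polynomial depends on $t$. As a consequence, an explicit lattice condition decides whether estimating the confidence of a Boolean rule to constant accuracy takes $O(\log n)$ or $n^{\Omega(1)}$ bits. For yes/no questions we also analyze a second pass. Signatures of $O(s^2\log^2 n)$ bits, followed by reading $O(s^2)$ rows, match any $s$-bit interactive protocol among the columns, and any $s$-qubit protocol without prior entanglement. All results assume shared randomness and concern space and communication, not running time.

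## 1 Introduction

Cohen, Datar, Fujiwara, Gionis, Indyk, Motwani, Ullman, and Yang [5] showed how to find similar columns of a large matrix even when the columns are very sparse. They hash each column to a signature, select candidates from the signatures, and check the candidates in a second pass. They also consider how far this approach extends: to confidence, to other measures of interest, and to Boolean expressions in several columns. Disjunctions suit their Min-Hash signatures well, while conjunctions cause difficulty.

Behind these cases lies a general question. *What can be learned about several columns from short signatures that were computed separately?*

Min-Hashing is not the whole answer. Suppose that $c_2$ and $c_3$ are dense and nearly equal, and we ask whether a sparse column $c_1$ resembles $c_2\oplus c_3$. A sample of the union misses the relevant rows, but sums over random sets of rows reveal them, because the common part of $c_2$ and $c_3$ cancels. One might expect more elaborate rules to require ever more elaborate hashing ideas. We prove that, for a fixed number of columns and up to a polynomial, such sums suffice for every question that signatures can answer.

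The closest earlier work concerns two columns. Ghazi, Kamath, and Sudan [8] characterized the two-party communication complexity of permutation-invariant functions, up to a polynomial and an additive $O(\log n)$. Guan et al. [9] treated quantum protocols, and Huang and Ye [11] treated two parties over larger alphabets. For several sets, results are known for particular quantities, such as the sizes of set expressions [7] and of intersections [17]. Li, Nguyen, and Woodruff [15] and Hosseini, Lovett, and Yaroslavtsev [10] convert streaming algorithms into linear sketches, but they need the algorithm to withstand long sequences of updates. We assume nothing about how a signature is computed from its column.

With more than two columns a new obstacle appears. View each $3\times3$ permutation matrix as a row with nine entries. The three even permutations have the same sum as the three odd ones, so sums cannot tell the two triples apart. To prove that other signatures also fail, one would normally split the columns into two groups and embed indexing or disjointness row by row. Such an embedding needs a linear relation among four row patterns, and here there is none.

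Our arguments handle linear relations of any length. They borrow an idea from work on XOR games: Braverman and Minzer [3] eliminate players by gluing together copies of a game, and Zhao, Wang, and Huang [21] express this as a folding operation on words. Lemma 2 below is a version of their termination argument. Their bounds on correlations do not distinguish signatures from interactive protocols, so for our main theorem we replace their analysis by an information-theoretic one. The connection between integer lattices, Boolean relations, and cancelling words also appears in the study of constraint sparsification [2, 4].

## 2 Summary of Results

Fix $t$ columns of a 0/1 matrix with $n\ge2$ rows. Hidden constants may depend on $t$, and logarithms are binary. Each row has a *pattern* in $V=\{0,1\}^t$, and we put $m=2^t$. The contingency table, or simply *table*, is the vector $h\in\mathbb N^V$ that counts the rows of each pattern. We identify multisets with their count vectors, write $e_v$ for a unit vector, and write $X_h$ for a uniformly random ordering of a multiset $h$.

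A *task* assigns a set of acceptable answers to each table. This covers decision problems, with or without a promise, and the estimation of any function of the table.

A *signature scheme* of length $s$ consists of $t$ functions $\{0,1\}^n\to\{0,1\}^s$, one per column, drawn jointly at random and independently of the data. A decoder sees their values and the random choices. The scheme is *linear* if each signature lists the numbers of 1s in certain sets of rows, possibly modulo a constant. Linear signatures can be computed in one pass, merged, and maintained under deletions.

In Section 3 we describe a linear scheme, *Count-Hashing*, from which a decoder produces a synthetic table. In Section 4 we prove the main result. With $(s/\epsilon)^{O(1)}\log n$ bits per column, the synthetic table is, with probability $1-\epsilon$, indistinguishable up to $\epsilon$ from the true one by every scheme of length $s$.

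Section 5 classifies the Boolean rules whose confidence can be estimated without a support requirement. Section 6 adds a second pass and shows that, for yes/no tasks, this matches interactive protocols with quadratic overhead, up to logarithms. Section 7 lists the limitations and some open questions.

## 3 The Count-Hashing Scheme

For a pattern $v$ let $\hat v=(1,v)\in\mathbb Z^{t+1}$. The *margin* of $g\in\mathbb Z^V$ is $\sum_v g(v)\hat v$. The margin of a table records $n$ and the number of 1s in each column.

To see rare patterns, we cancel a set $Z$ of frequent ones. This also erases some distinctions among the remaining patterns.

**Definition 1** *For $Z\subseteq V$, let $\Lambda(Z)$ be the integer span of $\{\hat v:v\in Z\}$. Patterns $v,v'$ lie in the same $Z$-class if $\hat v-\hat v'\in\Lambda(Z)$. A pattern $v$ is $Z$-null if $\hat v\in\Lambda(Z)$. For $g\in\mathbb R^V$, write $g(A)=\sum_{v\in A}g(v)$ and*
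$$\|g\|_Z=\sum_{\text{non-null $Z$-classes }A}|g(A)|.$$
*A table $h'$ is $\eta$-close to $h$ if they have the same margin and $\|h'-h\|_Z\le\eta\|h\|_Z$ for every $Z\subseteq V$.*

The scheme uses familiar ingredients, namely sums over random samples at geometric rates [7, 13]. Fix a modulus $q=q(t)$ such that, for every $Z$, the vectors $\hat v$ and $0$ that are distinct modulo $\Lambda(Z)$ remain distinct in
$$G_Z=\mathbb Z^{t+1}/(\Lambda(Z)+q\mathbb Z^{t+1}).$$
Such a $q$ exists because a nonzero element of a finitely generated abelian group $G$ lies outside $qG$ for all sufficiently divisible $q$.

A *counter of rate $\theta$* selects each row independently with probability $\theta$. Each column stores its number of selected 1s modulo $q$. The decoder knows how many rows were selected, so it can compute the sum of their vectors $\hat v$ in any $G_Z$. The counter *reports* a non-null class $A$ if this sum is the image of $A$. Let $P_\theta(A)$ be the probability of this event.

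**Lemma 1** $\sum_A|P_\theta(A)-\theta h(A)|\le2(\theta\|h\|_Z)^2$, *where $A$ ranges over the non-null $Z$-classes.*

**Proof:** Let $Y$ be the number of selected non-null rows. Compare the indicator vector of the report with the vector that counts selected rows in each non-null class. They are equal if $Y\le1$. Otherwise their $\ell_1$ distance is at most $Y+1\le2Y(Y-1)$. Now take expectations. ∎

**Proposition 1** *For $0<\eta\le1/2$ there is a linear scheme of length $\eta^{-O(1)}\log n$ whose decoder outputs, with probability at least $1-\eta$, a table that is $\eta$-close to the true table $h$.*

**Proof:** Let $\alpha$ be $\eta$ divided by a large constant. Store the exact number of 1s in each column, and $\lceil\alpha^{-10}\rceil$ independent counters at each rate $2^{-j}$, for $0\le j\le\lceil\log(n/\alpha^2)\rceil$.

Fix $Z$, and let $\hat P_\theta$ be the empirical frequencies of the reports. Scan the rates in increasing order, stop at the first with $\sum_A\hat P_\theta(A)\ge\alpha$, and set $\tilde h_Z(A)=\hat P_\theta(A)/\theta$. If there is no such rate, set $\tilde h_Z=0$.

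Put $N=\|h\|_Z$ and $x=\theta N$. If $N=0$ the estimate is exact, so assume $N\ge1$. A counter makes a report with probability at most $x$. By Markov's inequality, the scan stops at a rate with $x<\alpha^2$ with total probability at most $2\alpha$.

There are $O(\log(1/\alpha))$ rates with $\alpha^2\le x<8\alpha$, and each has $E\|\hat P_\theta-P_\theta\|_1\le m\alpha^5$. With probability $1-O(\alpha)$, all of them have $\|\hat P_\theta-P_\theta\|_1\le\alpha^3$. One of them has $x\ge4\alpha$, and there $\sum_A\hat P_\theta(A)\ge x-2x^2-\alpha^3\ge\alpha$. So the scan stops at one of these rates, and Lemma 1 gives
$$\sum_A|\tilde h_Z(A)-h(A)|\le N(\alpha^3+2x^2)/x\le17\alpha N\le\eta N/4.$$
With probability $1-\eta$ this holds for all $Z$.

The decoder outputs any table $h'$ that has the recorded margin and satisfies $\sum_A|\tilde h_Z(A)-h'(A)|\le(\eta/2)\sum_A\tilde h_Z(A)$ for all $Z$. The table $h$ qualifies. By the triangle inequality, every table that qualifies is $\eta$-close to $h$. ∎

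Separating two given tables requires no dependence on $n$.

**Proposition 2** *Let $0<\eta\le1$. If $h,h'$ have $n$ rows and $h'$ is not $\eta$-close to $h$, then signatures of length $O(\eta^{-4})$ distinguish them with error at most $1/4$.*

**Proof:** If the margins differ, one bit suffices. Otherwise take $Z$ with $\|h'-h\|_Z>\eta\|h\|_Z$, and put $N=\|h\|_Z+\|h'\|_Z$. Then $\|h'-h\|_Z\ge\eta N/3$. At rate $\theta=\eta/(12N)$, Lemma 1 shows that the two vectors of report probabilities differ in $\ell_1$ by at least $\theta\eta N/3-2\theta^2N^2=\eta^2/72$. So $O(\eta^{-4})$ counters suffice. ∎

## 4 Universality of Count-Hashing

Let $d_s(h,h')$ be the largest total variation distance between the signatures of $X_h$ and those of $X_{h'}$, over all choices of $t$ functions with $s$-bit values. It satisfies the triangle inequality. By averaging, it also bounds the distinguishing advantage of randomized schemes.

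**Theorem 1** *For every $t$ there is a constant $c$ with the following property. For all $s\ge1$ and $0<\epsilon\le1/2$, there is a linear scheme of length at most $(s/\epsilon)^c\log n$ which, on any matrix with table $h$, outputs a table $h'$ that satisfies $d_s(h,h')\le\epsilon$ with probability at least $1-\epsilon$. Every task solvable by some scheme of length $s$ with error $\epsilon_0$ is solvable from these signatures with error $\epsilon_0+2\epsilon$.*

The last assertion follows from the first: the decoder generates $X_{h'}$ and runs the given scheme on it. The first assertion follows from Proposition 1 and the following converse to Proposition 2.

**Theorem 2** *For every $t$ there is a constant $c'\ge1$ such that, for $s\ge1$ and $0<\epsilon\le1/2$, if $h'$ is $(\epsilon/s)^{c'}$-close to $h$ then $d_s(h,h')\le\epsilon$.*

We first show that a small group of rows can be exchanged unnoticed for another with the same margin, provided that each group contains at most one row with a rare pattern. We then pass from $h$ to $h'$ by such exchanges.

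### 4.1 Balanced Words

Fix $k\ge1$ and call $1,\dots,2k$ *letters*. The last two letters are *special* and the others are *ordinary*. Let $E_0$ and $E_1$ be the sets of odd and even letters. A *word* is a map $w$ from letters to $\{0,1\}$. It is *balanced* if it has equally many 1s on $E_0$ and on $E_1$. In the application, letters are the rows being exchanged and words are the columns.

Read $w$ from left to right with a stack. If the current bit equals the top of the stack, pop and write ")". Otherwise push the bit and write "(". For a balanced word the stack ends empty. Indeed, deleting two adjacent equal bits preserves balance, and a nonempty alternating string of even length is not balanced.

The resulting well-formed bracket string is the *type* of $w$. We order all well-formed bracket strings of length $2k$ lexicographically, with ")" smaller than "(".

Fix such a string $D$. Let $\phi$ send both positions of each matched pair to the opening position. If $D$ ends in "))", put $\phi_0=\phi_1=\phi$. If $D$ ends in "()", let $\phi_b$ agree with $\phi$ on ordinary letters and send both special letters to $2k-1+b$. In both cases $\phi_0=\phi$.

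**Lemma 2** *Let $w$ be balanced. If its type is $D$, then $w\circ\phi=w$. If its type is smaller than $D$, then $w\circ\phi_0$ and $w\circ\phi_1$ are balanced and have types smaller than $D$.*

**Proof:** The first claim holds because the stack matches equal bits. For the second, positions matched by $D$ have opposite parity and the same image under $\phi_b$, so $w\circ\phi_b$ is balanced.

Let $a$ be the first position at which the type of $w$ differs from $D$. There the type of $w$ closes and $D$ opens. The letter $a$ is ordinary, since the first $2k-2$ brackets determine the last two. Before $a$ the two strings match the same positions, and $\phi(a)=a$. Hence $w\circ\phi_b$ agrees with $w$ on $1,\dots,a$, and produces the same first $a$ brackets. ∎

### 4.2 Hiding One Exchange

For a string $X$ of letters, $w(X)$ denotes the bit string obtained by applying $w$ to each letter. An *observer of length $S$* is a finite list of balanced words, with repetitions allowed, each equipped with a function of $w(X)$. The values of these functions are its *messages*, and their total length is at most $S$ bits.

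**Lemma 3** *Let $S,\lambda\ge1$ be integers, and let $\rho\ge0$ be at most the number of types. There is a multiset $B$ of ordinary letters, with $|B|+k\le k(S\lambda)^{2^\rho-1}$, that has the following property. For a uniform bit $b$, and any observer $\mathcal O$ of length $S$ that uses only the $\rho$ smallest types,*
$$I\bigl(b;\mathcal O(X_{B+E_b})\bigr)\le\rho/\lambda.$$

**Proof:** We use induction on $\rho$. For $\rho=0$ there are no messages, and we take $B$ empty.

Otherwise let $D$ be the $\rho$-th type and put $d=S\lambda$. Let $B'$ be the multiset given by induction for $\rho-1$, length $dS$, and the same $\lambda$. We construct $d$ instances that look identical to all words of type $D$. The messages of those words can then say little about a typical instance.

*The construction.* Choose independent uniform bits $b_1,\dots,b_d$. We build an array whose rows each hold $d$ letters, one on each of $d$ *tracks*.

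1. If $D$ ends in "))", then for each $j$ and each occurrence of a letter $a$ in $B'+E_{b_j}$, create a row *owned by $j$*. It has $a$ on track $j$ and $\phi(a)$ on all other tracks.
2. If $D$ ends in "()", do the same for the ordinary letters only. Add one *common* row that has $2k-1+b_j$ on track $j$, for every $j$.

Shuffle the rows uniformly.

Each matched pair of $D$ contains one odd and one even letter. Therefore the rows owned by $j$ place the multiset $\phi(B')+U$ on every other track, where $U$ is the set of ordinary opening positions of $D$. This multiset contains only ordinary letters and does not depend on $b_j$. Hence, given all the bits, track $j$ is a uniformly random ordering of $B+E_{b_j}$, where
$$B=B'+(d-1)(\phi(B')+U).$$
Its size satisfies $|B|+k\le d(|B'|+k)\le dk(d^2)^{2^{\rho-1}-1}=kd^{2^\rho-1}$.

Run $\mathcal O$ on every track. By Lemma 2, a word of type $D$ is constant along each row. So the messages $K$ of these words are the same on all tracks. Let $R$ collect the messages of all other words on all tracks. The quantity to be bounded is at most $I(b_j;K,R)$ for every $j$. Since the bits are independent,
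$$I(b_j;K,R)\le I(b_j;R\mid b_{<j})+I(b_j;K\mid R,b_{<j}).\tag{1}$$

*The second term.* By the chain rule, these terms sum over $j$ to $I(b_1,\dots,b_d;K\mid R)\le S$. Their average is at most $S/d=1/\lambda$. This is the usual argument for the indexing lower bound [12].

*The first term.* Let $\Gamma_j$ consist of the bits $b_i$ for $i\ne j$, together with the positions and contents of the rows owned by those $i$. The number of rows does not depend on the bits, so $\Gamma_j$ is independent of $b_j$. It follows that $I(b_j;R\mid b_{<j})\le I(b_j;R\mid\Gamma_j)$.

Fix $\Gamma_j$. On the remaining positions, track $j$ holds a uniformly random ordering $X$ of $B'+E_{b_j}$, and each track $i\ne j$ holds $\phi_{b_i}(X)$. So every message in $R$ is a fixed function of $w(X)$, $(w\circ\phi_0)(X)$, or $(w\circ\phi_1)(X)$, for some $w$ of type smaller than $D$.

By Lemma 2, $R$ is therefore the output of an observer of length $dS$ that uses only the $\rho-1$ smallest types. By induction the first term is at most $(\rho-1)/\lambda$. Averaging (1) over $j$ completes the proof. ∎

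A *$Z$-move* is a vector $\kappa\in\mathbb Z^V$ of margin zero whose positive and negative parts each contain at most one pattern outside $Z$, counted with multiplicity.

**Lemma 4** *For every $Z$-move $\kappa$ there is a constant $c_\kappa$ with the following property. Let $s,g\ge1$ be integers and $0<\epsilon\le1/2$. If $f$ and $f+g\kappa$ are tables and $f(v)\ge g(s/\epsilon)^{c_\kappa}$ for all $v\in Z$, then $d_s(f,f+g\kappa)\le\epsilon$.*

**Proof:** Assume $\kappa\ne0$. Its two parts have the same size $k$. Assign a pattern $\pi(a)$ to each letter so that $\pi(E_0)$ is the negative part, $\pi(E_1)$ is the positive part, and ordinary letters receive patterns in $Z$. Since $\kappa$ has margin zero, the word $a\mapsto\pi(a)_i$ is balanced for each column $i$.

Apply Lemma 3 with $\rho$ equal to the number of types, $S=ts$, and $\lambda=\lceil2\rho/\epsilon^2\rceil$. The vector $f_0=f-g\pi(B+E_0)$ is nonnegative. On $Z$ this holds when $c_\kappa$ is large, and outside $Z$ it holds because $f+g\kappa\ge0$.

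Given $X_{B+E_b}$, replace each letter $a$ by $g$ rows of pattern $\pi(a)$, append the rows of $f_0$, and apply a random permutation. The result is distributed as $X_{f+bg\kappa}$. For each fixed permutation, its signatures form an observer of length $S$. By Pinsker's inequality, the outputs for $b=0$ and $b=1$ have total variation distance at most $\sqrt{2\rho/\lambda}\le\epsilon$. Now average over the permutation. ∎

### 4.3 Connecting Close Tables

**Proof of Theorem 2:** Let $h'$ be $\eta$-close to $h$, with $\eta$ small. Order the patterns so that $h(v_1)\ge\dots\ge h(v_m)$, and put $Z_j=\{v_1,\dots,v_j\}$. We construct tables $f_m=h,f_{m-1},\dots,f_0$, all with the same margin, such that:

- $f_j$ and $h'$ have the same total on each $Z_j$-class;
- $\|f_{j-1}-f_j\|_1=O(\eta h(v_j))$.

There is only one $Z_m$-class, so the first property holds at the start. The $Z_0$-classes are singletons, so $f_0=h'$.

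Suppose that $f_j$ has been constructed. Then $\|f_j-h\|_1=O(\eta h(v_j))$. Also $\|h\|_{Z_{j-1}}\le mh(v_j)$, so closeness gives
$$\|f_j-h'\|_{Z_{j-1}}=O(\eta h(v_j)).$$
The discrepancy on the null class obeys the same bound, since both tables have $n$ rows.

Each $Z_j$-class is a union of $Z_{j-1}$-classes and already has the correct total. We can therefore correct all $Z_{j-1}$-class totals by changing $O(\eta h(v_j))$ distinct rows, each from a pattern $p$ to a pattern $p'$ in the same $Z_j$-class.

For each such pair, fix an integer vector $y_{p,p'}$ supported on $Z_j$ with margin $\hat p-\hat p'$. Then $e_{p'}-e_p+y_{p,p'}$ is a $Z_j$-move. Carry out the changes by adding multiples of at most $m^2$ such moves, and let $y$ be the sum of all the corrections $y_{p,p'}$ added along the way.

The resulting table has the margin of $h'$. After subtracting $y$, it also has the same $Z_{j-1}$-class totals as $h'$. Hence the margin of $y$ lies in $\Lambda(Z_{j-1})$, and so does $y(v_j)\hat v_j$.

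If $y(v_j)\ne0$, it is therefore a multiple of the finite order $o$ of $\hat v_j$ modulo $\Lambda(Z_{j-1})$. Fix a vector of margin zero, supported on $Z_j$, whose $v_j$-entry is $o$. This vector and its negative are $Z_j$-moves, and adding a multiple of one of them cancels $y(v_j)$. The remaining correction is supported on $Z_{j-1}$. All non-null class totals are now correct, and hence so is the null one. This defines $f_{j-1}$.

Every multiplier in this step is $O(\eta h(v_j))$. In particular, nothing moves if $h(v_j)=0$. Throughout the step, each pattern in $Z_j$ keeps at least $h(v_j)/2$ rows, and other patterns lose only rows that they had. So all intermediate vectors are tables.

In total we use at most $m(m^2+1)$ moves, drawn from a finite set that depends only on $t$. If $\eta=(\epsilon/s)^{c'}$ with $c'$ large, Lemma 4 applies to each move with error $\epsilon/(m(m^2+1))$. The triangle inequality completes the proof. ∎

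## 5 Confidence and Similarity without Support

Let $\psi,\psi'$ be Boolean expressions in the $t$ columns. The confidence of $\psi\Rightarrow\psi'$ is the fraction of rows satisfying $\psi$ that also satisfy $\psi'$. We assume only that at least one row satisfies $\psi$. The similarity $S(\psi,\psi')$ of [5] is a special case, being the confidence of $\psi\vee\psi'\Rightarrow\psi\wedge\psi'$.

Let $Z$ be the set of patterns that falsify $\psi$. A pattern outside $Z$ is *positive* if it satisfies $\psi'$, and *negative* otherwise. Assume that both kinds exist, since otherwise the confidence is constant.

**Theorem 3** *Suppose that no pattern outside $Z$ is $Z$-null, and that no $Z$-class contains both a positive and a negative pattern. Then, for $0<\epsilon\le1/2$, signatures of length $\epsilon^{-O(1)}\log n$ estimate the confidence within $\pm\epsilon$ with probability $1-\epsilon$. If either condition fails, every scheme that estimates it within $\pm1/4$ with probability $2/3$ has length $n^{\Omega(1)}$.*

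**Proof:** Under the two conditions, $\|h\|_Z$ is the number of rows satisfying $\psi$, and the positive patterns form a union of non-null classes. A table that is $\eta$-close to $h$ therefore has the same confidence up to $O(\eta)$. Apply Proposition 1.

If a condition fails then $Z$ is nonempty. Let $f$ have one row of a pattern $p\notin Z$, and $n-1$ rows spread as evenly as possible over $Z$.

If some class contains both kinds of pattern, take $p,p'$ of opposite kinds in that class. There is a $Z$-move $e_{p'}-e_p+y$ with $y$ supported on $Z$, and it changes the confidence by 1.

If some $p'\notin Z$ is null, take $p$ of the opposite kind. There is a $Z$-move $e_{p'}+y$ with $y$ supported on $Z$, and twice this move changes the confidence by $2/3$.

In both cases, for large $n$, the estimator distinguishes the two tables with advantage at least $1/3$. Lemma 4 with $\epsilon=1/4$ then gives $n\le(4s)^{O(1)}$. ∎

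Figure 1 applies the test to some small rules. Its last two rows also follow from the classical bounds for indexing and disjointness. Theorem 3 shows that the same test decides every rule.

| Measure | $Z$ | Obstruction | Bits at constant accuracy |
|---|---|---|---|
| $S(c_1,c_2\vee c_3)$ | 000 | none | $O(\log n)$ |
| $S(c_1,c_2\oplus c_3)$ | 000, 011 | none | $O(\log n)$ |
| Confidence of $c_1\Rightarrow c_2$ | 00, 01 | 10 and 11 share a class | $n^{\Omega(1)}$ |
| $S(c_1,c_2\wedge c_3)$ | 000, 010, 001 | 011 is null | $n^{\Omega(1)}$ |

Figure 1. Signature lengths for some measures, with no assumption on column densities

## 6 Two-Pass Schemes

A second pass can be much more powerful than signatures alone. For instance, it can estimate the confidence of $c_1\Rightarrow c_2$ by reading a few rows that have a 1 in $c_1$. We now show that further interaction gains little.

**Theorem 4** *Let $F$ be a partial Boolean function of the table. Suppose that $t$ players, holding one column each, compute $F$ with error $1/3$ by exchanging $s\ge1$ bits or qubits, with shared randomness and without prior entanglement. Then $F$ can be computed with error $1/3$ from linear signatures of length $O(s^2\log^2n)$, together with $O(s^2)$ rows chosen on the basis of these signatures.*

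Thus, for any fixed number of players, the quantum advantage on permutation-invariant functions of binary inputs is at most quadratic, up to logarithms. Disjointness shows that the square is needed [1].

We follow the polynomial method of Razborov [19], which Sherstov [20] extended to obtain a square-root bound for multiparty disjointness. We use two standard facts.

- The acceptance probability of such a protocol is a combination of functions $\prod_if_i(c_i)$ with $|f_i|\le1$, whose coefficients have total absolute value $2^{O(s)}$. This follows by expanding each transmitted qubit in the standard basis [14, 19].
- Suppose that a real polynomial takes values in $[-1,2]$ at $0,\dots,N$, and changes by at least a fixed $\epsilon>0$ between $j$ and $j+1$, where $0\le j\le N/2$. Then its degree is $\Omega_\epsilon(\sqrt{(j+1)N})$ [16, 18]. (Composing with a polynomial of constant degree brings the gap to the size used there.)

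### 6.1 Complex Perturbations

We keep the letters of Section 4.1. Let $u$ be the uniform distribution on $1,\dots,2k-1$, and let $\delta=E_1-E_0$. A *product function* has the form $\Phi(X)=\prod_wf_w(w(X))$, where the words $w$ are balanced and $|f_w|\le1$. A complex measure $\sigma$ on letters is *tame* if
$$\Bigl|\sum_X\sigma(X_1)\cdots\sigma(X_N)\Phi(X)\Bigr|\le1$$
for all $N$ and all product functions $\Phi$. We use the same terms for other alphabets and other families of words.

A convex combination of a tame measure and a probability measure is tame. To see this, expand the product and fix the coordinates drawn from the probability measure.

**Lemma 5** *There is $r=r(k)\in(0,1]$ such that $u+z\delta$ is tame for all complex $z$ with $|z|\le r$.*

**Proof:** We allow only the $\rho$ smallest types and use induction on $\rho$. For $\rho=0$ the claim holds because the total mass is 1. Otherwise let $D$ be the largest allowed type, and put $\sigma=u+z\delta$.

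Each matched pair $e$ of $D$ has $\sigma(e)=u(e)>0$, and words of type $D$ are constant on $e$. Group the strings $X$ according to $\phi(X)$ and apply the Cauchy–Schwarz inequality. This removes the words of type $D$ and gives
$$|E_{\sigma^{\otimes N}}\Phi|^2\le E_{\tau_z^{\otimes N}}\Phi',\qquad\tau_z(a,a')=\frac{\sigma(a)\overline{\sigma(a')}}{u(e)}\quad(a,a'\in e).\tag{2}$$
The new alphabet consists of one $2\times2$ block $e\times e$ for each pair. The function $\Phi'$ is a product function for the words $w(a)$ and $w(a')$, where $w$ has type smaller than $D$.

We identify two kinds of tame measure on this alphabet. First, let $u_1,\delta_1$ be the images of $u,\delta$ under $a\mapsto(a,\phi(a))$, and let $u_2,\delta_2$ be their transposes. By Lemma 2 and induction, $u_i+\zeta\delta_i$ is tame for small $|\zeta|$.

Second, let $\chi_e$ be $+1$ on the diagonal of block $e$ and $-1$ on its other two cells. Let $\nu_e$ be uniform on the three cells of the block that contain the opening letter. Then $\nu_e+\zeta\chi_e$ has both marginals equal to $(2/3,1/3)$, and correlation $\omega=(9\zeta-1)/2$. In the orthonormal product basis for these marginals, the expectation of $f(X)g(X')$ is $\sum_T\omega^{|T|}\hat f(T)\hat g(T)$. So this measure is tame for $|\zeta|\le1/9$.

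Comparing row and column sums in each block shows that $\tau_z$ has the form
$$\tau_0+x_1\delta_1+x_2\delta_2+\sum_ey_e\chi_e,\tag{3}$$
with $x_1=z$, $x_2=\bar z$, and $y_e\to0$ as $z\to0$. Let $P$ be the expectation of $\Phi'$ under the $N$-th power of (3), viewed as a polynomial in the $k+2$ variables $x_i,y_e$.

For small $\beta>0$, consider the box $x_1,x_2\in[\beta,2\beta]$, $y_e\in[0,\beta^2]$. On this box, (3) is a probability measure. Cells that avoid the letter $2k$ have mass bounded below independently of $\beta$. The two cells that contain it once have mass at least $\beta/2$. So (3) dominates a constant multiple of each $u_i$, and it dominates each $\beta\nu_e$.

By the remark on convex combinations, $|P|\le1$ persists when we leave the box by changing one $x_i$ by a complex number of size at most $r'$, or one $y_e$ by at most $r'\beta$. Here $r'>0$ does not depend on $\beta$.

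We finish with Bernstein's argument for separately analytic functions. Rescale each side of the box to $[-1,1]$, and choose $\beta$ so that $r'/\beta\ge R=18^{k+2}$. Then $|P|\le1$ whenever one variable lies in the disc of radius $R$ and the others lie in $[-1,1]$.

Expand $P$ in products $\prod_iT_{j_i}$ of Chebyshev polynomials. Extracting a coefficient in a real variable costs a factor of at most 2. In the remaining variable, Cauchy's estimate on the Bernstein ellipse of parameter $R$ gives a factor $2R^{-j_i}$. So each coefficient has absolute value at most
$$2^{k+2}R^{-\max_ij_i}\le2^{k+2}18^{-\sum_ij_i}.$$
Since $|T_j(\xi)|\le9^j$ for $|\xi|\le4$, we obtain $|P|\le4^{k+2}$ on the polydisc of radius 4. This polydisc contains a neighborhood of the original origin.

By (2), $|E_{\sigma^{\otimes N}}\Phi|\le2^{k+2}$ for small $|z|$, uniformly in $N$ and $\Phi$. Applying this bound to products of many copies of $\Phi$ on disjoint coordinates improves it to 1. ∎

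### 6.2 Exchanges That Protocols Cannot Detect

Fix a protocol as in Theorem 4, and let $\mathrm{acc}(f)$ be its acceptance probability on $X_f$.

**Lemma 6** *Let $\kappa\in\mathbb Z^V$ have margin zero. Suppose that $\kappa(p)>0$ and that $\kappa-e_p$ is supported on $Z$. For each $0<\epsilon<1$ there is $\gamma=\gamma(\kappa,\epsilon)>0$ with the following property. If a table $f$ has $f(v)\ge W$ for all $v\in Z$, and an integer $g\ge1$ satisfies*
$$gs\le\gamma\sqrt{W\min\{W,f(p)+g\}},$$
*then $|\mathrm{acc}(f+g\kappa)-\mathrm{acc}(f)|\le\epsilon$.*

**Proof:** Choose $\pi$ as in Lemma 4, with $\pi(2k)=p$ and all other letters mapped into $Z$. Put $N=\lfloor W/(2kg)\rfloor$, which is large when $\gamma$ is small. Let $H$ contain $N$ copies of each letter except $2k$, and put $j_0=\min\{\lfloor f(p)/g\rfloor,\lfloor rN/4\rfloor\}$. Then $f_0=f-g\pi(H+j_0\delta)$ is nonnegative. For $0\le j\le N$ define
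$$a(j)=\mathrm{acc}\bigl(f_0+g\pi(H+j\delta)\bigr).$$
We must bound $|a(j_0+1)-a(j_0)|$.

Let $X$ be a string of $N$ letters in which $2k$ occurs $j$ times, and let $H_X$ be its count vector minus $j\delta$. The vector $H_X$ determines the number of 1s in $w(X)$ for every balanced $w$. Conversely these numbers determine $H_X$, as one sees from the words with one odd and one even letter. So the indicator of each value of $H_X$ is a product function. There are at most $(N+1)^{2k}$ values.

We have $H_X\le H$, and appending the letters $H-H_X$ to $X$ gives the multiset $H+j\delta$. Convert these letters to rows as in Lemma 4 and run the protocol. This expresses $X\mapsto a(j)$ as a combination of product functions whose coefficients have total absolute value at most $Q=(N+1)^{2k}2^{O(s)}$.

Write $a(j)=\sum_da_d\binom jd$. Under $u+z\delta$ the letter $2k$ has mass $z$, so the expectation of $a(j)$ is $\sum_da_d\binom Ndz^d$. Lemma 5 and Cauchy's estimate give $|a_d|\binom Nd\le Qr^{-d}$. For $j\le rN/2$ it follows that $|a_d|\binom jd\le Q2^{-d}$.

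Hence, on $0,\dots,\lfloor rN/2\rfloor$, the function $a$ is within $\epsilon/4$ of a polynomial of degree $O(s+\log N)$. If the conclusion failed, the degree bound quoted above would give
$$\sqrt{(j_0+1)N}=O(s+\log N),$$
with constants independent of $\gamma$. But the left side is $\Omega(s/\gamma)$, and it is also at least $\sqrt N$. For small $\gamma$ this is a contradiction. ∎

**Lemma 7** *There is $\eta=\Omega(1/s)$ with the following property. Let $h,h'$ have the same margin, and put $\bar h=h+h'$. Suppose that*
$$|h(v)-h'(v)|\le\eta\sqrt{\bar h(v)\,\|\bar h\|_Z}$$
*for every $Z$ and every $v$ that is not $Z$-null. Then $|\mathrm{acc}(h)-\mathrm{acc}(h')|\le1/4$.*

**Proof:** Order the patterns by decreasing $\bar h$, and define $Z_j$ as before. Call $v_j$ a *pivot* if it is not $Z_{j-1}$-null. The pivots in $Z_j$ generate $\Lambda(Z_j)$.

For a pattern $p$, let $i$ be the least index for which $p$ is $Z_i$-null, and put $W_p=\bar h(v_i)\ge\bar h(p)$. The hypothesis for $Z_{i-1}$ gives
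$$|h(p)-h'(p)|\le\eta\sqrt{m\bar h(p)W_p}.$$
For a pivot $v$ we have $W_v=\bar h(v)$, so $h(v)=(1/2\pm O(\eta))\bar h(v)$. The moves below change each pivot $v$ by $O(\eta\bar h(v))$, so it always keeps at least $\bar h(v)/4$ rows.

First correct the count of each non-pivot $p$. Use a multiple of a fixed vector $e_p+y$ of margin zero, with $y$ supported on the pivots in $Z_i$. The multiplier has absolute value $g=|h(p)-h'(p)|=O(\eta W_p)$. Apply Lemma 6 with $W=W_p/4$, starting from whichever of the two tables has fewer rows of pattern $p$. Then $f(p)+g\ge\bar h(p)/2$, so the hypothesis of that lemma holds when $\eta s$ is a small constant.

The remaining difference from $h'$ is supported on pivots, has margin zero, and has entries $O(\eta\bar h(v))$. Its last nonzero entry, say at $v_j$, is a multiple of the order of $\hat v_j$ modulo $\Lambda(Z_{j-1})$. Cancel it with $O(\eta\bar h(v_j))$ copies of a fixed vector of margin zero supported on the pivots in $Z_j$. Lemma 6 applies with $W=\bar h(v_j)/4$. Repeat until no difference remains.

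There are at most $m$ moves in all, and we take $\epsilon=1/(4m)$ for each. ∎

### 6.3 The Algorithm

**Proof of Theorem 4:** We use sampling by sparse recovery, as in dynamic streams [6]. Let $K=Cs^2$ for a large constant $C$. Let $T_0\supseteq T_1\supseteq\dots\supseteq T_{\lceil\log n\rceil}$ be random sets of rows, where $T_0$ contains all rows and each row survives each step with probability $1/2$. Each column stores its exact number of 1s. For each $j$ it also stores its counts modulo $q$ on $O(K\log n)$ uniformly random subsets of $T_j$.

Fix $Z$ and $j$, and consider the vector of images in $G_Z$ of the rows of $T_j$. Any other vector agrees with it on a random subset sum with probability at most $1/2$. There are $n^{O(K)}$ vectors with at most $K$ nonzero entries. So with probability $0.99$, for all $Z$ and $j$, the decoder either identifies the non-null rows of $T_j$ or learns that there are more than $K$ of them.

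For each $Z$, take the least $j$ for which there are at most $K$, and read those rows in the second pass. For non-null $v$, let $\tilde h_Z(v)$ be $2^j$ times the number of these rows with pattern $v$.

If $\|h\|_Z\le K$ these estimates are exact. Otherwise, Chebyshev's inequality and nesting show that with probability $1-O(1/K)$ the chosen level satisfies $K/4<2^{-j}\|h\|_Z\le2K$. There are at most three such levels, and at each the estimate of $h(v)$ is unbiased with variance at most $4h(v)\|h\|_Z/K$. So with probability at least $2/3$,
$$|\tilde h_Z(v)-h(v)|\le C'\sqrt{h(v)\|h\|_Z/K}\tag{4}$$
for all $Z$ and all non-null $v$, where $C'$ depends only on $t$.

The decoder picks any table $h'$ in the domain of $F$ that has the recorded margin and satisfies (4) in place of $h$. It outputs $F(h')$. The pair $h,h'$ satisfies the hypothesis of Lemma 7 with $\eta=2C'/\sqrt K$. For large $C$ their acceptance probabilities differ by at most $1/4$, and therefore $F(h')=F(h)$. ∎

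## 7 Extensions and Further Work

The exponent in Theorem 1 is very large. Our proof makes it doubly exponential in the length of the longest linear relation used. We do not know whether it can be made independent of $t$, as it is in Theorem 4. The constants in both theorems grow too quickly to say much about rules with many columns.

We have determined what signatures can reveal about a given tuple of columns. For decision and estimation tasks, logarithmically many repetitions make the answers correct for all $t$-tuples of a larger matrix. Finding the interesting tuples without enumerating them is a separate problem, which we have not addressed.

Finally, the restriction to 0/1 entries matters. Over two symbols every balanced word cancels, but over three symbols this fails, and some relations can be recognized in non-abelian groups although not in abelian ones [2]. A universal signature for categorical columns may therefore need products in such groups in place of sums.
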